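# On the Depth and Amount of Backtracking in Real-time Heuristic Search on Critical Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backtracking lets a real-time search agent take back moves and return a cheaper solution. Known worst-case bounds concern particular ways of controlling it and do not say what the best agent can achieve. We answer this question for the critical case of the Karp–Pearl model. The search space is a uniform tree, and its edges raise $f=g+h$ by bounded random increments that are independent from state to state. The least positive increment is $\alpha$, and a state has on average one edge of increment zero. An agent may undo at most $k$ levels and makes at most $B$ backward moves per level in expectation. For large $k$ and $B\ge k$, in the limit of a deep tree, the least expected excess cost per level is
$$\frac{\alpha}{k\,(\log^*\min\{k,B/k\}+O(1))}.$$
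For large $B\le vk/4$, where $v$ is the variance of the number of zero edges, it is $(1+o(1))\,\alpha v/(8B)$. The lower bounds hold for every agent that discovers edges by visiting states. They are matched by deterministic agents with constant planning time per move.

**Keywords:** real-time heuristic search, backtracking, random trees, branching processes.

## 1. Introduction

A real-time search agent must act after a bounded amount of planning (Korf, 1990). Some of its moves will therefore be mistakes. A backtracking agent keeps its path on a stack and may remove mistakes by retracing its steps (Shue & Zamani, 1993).

Consider, for example, a scout that lays out a route for a convoy following $k$ steps behind. The scout can revise the last $k$ steps of the route, but nothing older, and each revision takes time. The quality of the route thus depends on two resources: the *depth* of backtracking and its *amount*.

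Bulitko and Bulitko (2009) asked which effects of backtracking belong to the idea itself and which belong to individual algorithms. They measured solution cost on the final stack and stated worst-case bounds on it in terms of a learning quota. They also introduced piecewise backtracking, which limits the depth. Their bounds leave open how cheap a solution can be obtained with a given depth and amount of backtracking.

We settle this for the random trees of Karp and Pearl (1983) at their critical point, where a state has on average one *free* edge, meaning an edge that does not raise $f=g+h$. The standard example is the binary tree with fair-coin edge costs. Increments of $f$ are bounded and have a least positive value, costs are measured in expectation, and the depth of the tree tends to infinity first. We prove three results.

1. With large depth $k$ and $B\ge k$ backward moves per level, the best agent advances $k(\log^*\min\{k,B/k\}+O(1))$ levels for each least positive increment that it pays. This remains true if the mean number of free edges is within $O(1/k)$ of one.
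2. When $B$ is large but below an explicit multiple of $k$, the depth limit costs nothing to first order. We find the optimal cost, including its constant.
3. Korf's minimin rule, with fixed or random tie-breaking, misses the optimum for its depth by an unbounded factor. On the fair-coin tree, so does piecewise backtracking with an infinite quota.

Thus solution quality improves in proportion to the amount of backtracking until the amount reaches the order of the depth. After that, every further $k$ levels per payment require one more exponentiation of $B/k$, up to a bounded offset.

Section 2 describes the problem informally. Sections 3 and 4 define the search spaces and the agents, and Section 5 contains the theorems and their proofs. Earlier work is discussed in Section 6 and open questions in Section 7. Appendix A proves the estimates on branching processes that we use.

## 2. Backtracking in Real-time Heuristic Search

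LRTA* (Korf, 1990) moves to its most promising successor and raises the heuristic value of the state it leaves. SLA* (Shue & Zamani, 1993) steps back whenever it raises a value. SLA*T (Shue, Li, & Zamani, 2001) starts stepping back once the total learning exceeds a quota $T$. Piecewise backtracking cuts the stack into segments of $k$ states and never returns to a completed segment.

All of these try to follow free edges. On a critical tree every path of free edges eventually ends, and the question is how long an agent can postpone that end.

The following picture guides the proofs. The free edges below a state survive for $k$ levels with probability of order $1/k$. If they do, the number of survivors is about $k$ times an exponential random variable. So out of $Mk$ unexplored states, about $M$ have survivors $k$ levels later, and the best of them has about $k\ln M$.

An agent of depth $k$ has to commit to one of these states before it sees any further. Hence $M$ shrinks to about $\ln M$ every $k$ levels, and the supply runs out after about $\log^*M$ repetitions. One paid edge restores a large $M$, because there are many paid edges to choose from. How large depends on how many of them the agent can afford to try.

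## 3. Definitions and Notation

**Definition 1.** The *search space* is the complete $b$-ary tree, $b\ge2$, with edges directed away from the start state $s_0$. The *level* $|s|$ is the number of edges from $s_0$ to $s$. The goal set $S_g$ consists of the states at level $n$, and the heuristic is $h(s)=n-|s|$. An edge costs one plus a nonnegative *increment*, which is the amount by which it raises $f$. An edge is *free* if its increment is zero and *paid* otherwise.

We continue the tree below level $n$ with edges that the agent never uses, so that every state has an infinite subtree.

**Axiom 1.** The vectors of $b$ increments at different states are independent and identically distributed. For some constants $0<\alpha\le K$ and $p_0>0$:

1. every increment lies in $\{0\}\cup[\alpha,K]$;
2. with probability at least $p_0$, a state has no free edge;
3. with probability at least $p_0$, a state has an edge of increment exactly $\alpha$.

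Increments at the same state may be dependent.

**Definition 2.** Let $\xi$ be the number of free edges leaving a state, and let $v$ be its variance. The tree is *critical* if $\mathbb E\xi=1$. Given a constant $\kappa\ge 0$, it is *$k$-critical* if $|\mathbb E\xi-1|\le\kappa/k$.

A critical tree is $k$-critical for every $k$. In the *fair-coin tree*, $b=2$ and the increments are independent fair bits. It is critical, with $\alpha=1$ and $v=1/2$.

**Definition 3.** A *free descendant* of $s$ is a state reached from $s$ by free edges, including $s$ itself. Let $Z_j(s)$ be the number of free descendants $j$ levels below $s$, and let $q_j=\mathbb P(Z_j>0)$.

The sequence $Z_j$ is a Galton–Watson process with offspring $\xi$. We write $\log^*x$ for the number of applications of $\ln$ needed to bring $x$ to at most $1$. The letters $c,C$ denote positive constants that may change between occurrences and depend only on $b$, $K/\alpha$, $p_0$ and $\kappa$.

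## 4. A Framework of Bounded Backtracking

### 4.1 Search Framework

An *agent* is any procedure of the form in Figure 4.1 that terminates with probability one. It may use random bits and unlimited memory, and it may know the distribution of the increments.

```
1  stack ← [s0]
2  while the top state is not a goal do
3      read the increments of the edges leaving the top state
4      push a child of the top state, or pop the top state
5  end while
```
*Figure 4.1: The agents considered in this paper.*

**Definition 4.** Let $x_0,\dots,x_n$ be the final stack. Its cost is the *solution cost*. This equals $n$ plus the sum of its increments, and we call that sum the *excess*.

### 4.2 Conditions

**Axiom 2.** An agent has *depth* $k$ and *amount* $B$ if:

1. after reaching level $t$, it never pops to a level smaller than $t-k$;
2. its expected number of pops is at most $Bn$.

Either parameter may be infinite. Pushes exceed pops by exactly $n$, so the agent visits at most $(B+1)n+1$ states in expectation.

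**Definition 5.** Let $\Delta_n(k,B)$ be the infimum of $\mathbb E[\text{excess}]/n$ over these agents, and let $\Delta(k,B)=\limsup_n\Delta_n(k,B)$.

Our lower bounds also hold for the lower limit. They use only the following two facts. Let $\mathcal G_t$ be the σ-field generated by the agent's random bits and the increments of all edges ending at levels at most $t$.

**Lemma 4.1.** *(a) For an agent of depth $k$ and $t+k\le n$, the state $x_t$ is $\mathcal G_{t+k}$-measurable.*

*(b) Suppose that a property of $s$ depends only on the subtree below $s$ and has probability $p$ for every $s$. In any fixed set of states, the expected number of visited states with the property is $p$ times the expected number of visited states.*

*Proof.* (a) Before its first arrival at level $t+k$, the agent has read only edges ending at levels at most $t+k$. After that arrival it cannot pop the entry at level $t$.

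(b) Whether $s$ is visited does not depend on the increments below $s$. Sum over $s$. ∎

### 4.3 Examples

**Example 1 (lookahead).** Reading ahead can be simulated by pushes and pops. An agent with backtracking depth $k_1$ and lookahead $k_2$ is therefore covered with $k=k_1+k_2$. In particular, Korf's *minimin* rule with lookahead $k$ is covered with depth $k$. It repeatedly moves to the first state of a cheapest path of length $k$.

**Example 2 (piecewise backtracking).** Take segments of $k$ states, lookahead one and $T=\infty$. Piecewise backtracking then never pops a state whose level is divisible by $k$, so it has depth $k$.

## 5. Theoretical Analysis

Axiom 1 is assumed throughout.

**Theorem 5.1 (Depth and amount).** *There are constants $k_0$ and $C$ such that the following hold on every $k$-critical tree, for $k_0\le k<\infty$ and $k_0\le B\le\infty$.*

*(a) If $B\ge k$, then*
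$$\left|\frac{\alpha}{k\,\Delta(k,B)}-\log^*\min\{k,B/k\}\right|\le C
\qquad\text{and}\qquad \Delta(k,B)\le \frac{C\alpha}{k}.$$

*(b) If $B\le k$, then $\alpha/(CB)\le\Delta(k,B)\le C\alpha/B$.*

**Theorem 5.2 (Small amounts).** *Fix a critical tree. As $B\to\infty$,*
$$\Delta(k,B)=(1+o(1))\,\frac{\alpha v}{8B},$$
*uniformly over $4B/v\le k\le\infty$.*

In both theorems the upper bounds on $\Delta$ are attained by deterministic agents that perform a constant number of arithmetic and pointer operations per move. These agents do not update the heuristic.

Letting $B\to\infty$ in Theorem 5.2 shows that $\mathbb E\operatorname{dist}(s_0,S_g)=n+o(n)$. On a critical tree, $\Delta$ is therefore also the suboptimality per level. Inverting Theorem 5.1 gives the following.

**Corollary 5.1.** *On a critical tree, the least $k$ with $\Delta(k,\infty)\le\varepsilon$ is $(1+o(1))\,\alpha/(\varepsilon\log^*(1/\varepsilon))$ as $\varepsilon\to0$. If $\Delta(k,B)\le\varepsilon$ and $k_0\le k\le\alpha/(j\varepsilon)$, then $\log^*(B/k)\ge j-C$.*

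The proofs use three estimates, established in Appendix A.

**Lemma 5.1.** *On a $k$-critical tree with $k$ large, for $1\le j\le k$:*

*(a) $c\le\mathbb EZ_j\le C$, $\ \mathbb EZ_j^2\le Cj$, and $q_j\le C/j$;*

*(b) $\mathbb P(Z_k>yk)\le (C/k)\,e^{-cy}$ for $y\ge1$;*

*(c) $\mathbb P(Z_j\ge yj)\ge j^{-1}e^{-Cy^2}$ for $1\le y\le cj$.*

On a critical tree we also use Kolmogorov's estimate (Athreya & Ney, 1972, Theorem I.9.1). Together with a Taylor expansion of $q_{j+1}=1-\mathbb E(1-q_j)^\xi$, it gives
$$q_j\sim\frac{2}{vj},\qquad q_j-q_{j+1}\sim\frac{v}{2}\,q_j^2. \tag{5.1}$$

### 5.1 Lower Bounds on Solution Cost

We first prove the lower bound on $\Delta$ in Theorem 5.1(a). Let $B\ge k$, and fix an agent.

**Blocks.** Choose a residue $r\in\{0,\dots,k-1\}$ such that the expected number of visited states at levels congruent to $r$ modulo $k$ is at most $3Bn/k$. Put $t_i=r+ik$ for $0\le i\le I$, where $I\ge n/k-2$ is the last index with $t_I\le n$.

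*Block $i$* is the part of the final stack between levels $t_i$ and $t_{i+1}$. It is *free* if all its edges are free. Let
$$N_i=Z_k(x_{t_i}),\qquad \mathcal F_i=\mathcal G_{t_{i+1}}.$$
Let $N_i'$ be the largest value of $Z_k(u)$ over the $N_i$ free descendants $u$ of $x_{t_i}$ at level $t_{i+1}$. Set $N_i'=0$ if $N_i=0$.

For $i<I$, Lemma 4.1(a) shows that these descendants are determined by $\mathcal F_i$. Given $\mathcal F_i$, the variable $N_i'$ is therefore the maximum of $N_i$ independent copies of $Z_k$. If block $i$ is free, then $N_{i+1}\le N_i'$.

**A potential.** Let $y_{l+1}=\exp(\sqrt{y_l})$. With $c,C$ as in Lemma 5.1(b), choose the constant $y_0$ so large that the sequence increases and
$$\epsilon_l:=C\,y_{l+1}e^{-cy_l}\le 2^{-l-5}\qquad(l\ge0).$$
By Lemma 5.1(a), $(1-q_k)^{y_0k}\ge p_*$ for a constant $p_*>0$. Put
$$a_0=2/p_*,\qquad a_j=a_{j-1}+1+2^{-j}.$$
Define $\psi(0)=0$. For $N>0$, define $\psi(N)=a_j$, where $j$ is the least index with $N\le y_jk$. We claim that
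$$\mathbb E[\psi(N_i')\mid\mathcal F_i]\le\psi(N_i)-1\qquad\text{whenever }N_i>0. \tag{5.2}$$

Suppose that $\psi(N_i)=a_j$. For $l\ge\max\{j-1,0\}$, a union bound gives
$$\mathbb P(N_i'>y_lk\mid\mathcal F_i)\le Cy_je^{-cy_l}\le\epsilon_l .$$
Consecutive values $a_l$ differ by at most $2$. If $j\ge1$, the left side of (5.2) is thus at most
$$a_{j-1}+2\sum_{l\ge j-1}\epsilon_l\le a_{j-1}+2^{-j}=a_j-1.$$
If $j=0$, then $N_i'=0$ with probability at least $p_*$. The left side is then at most $a_0(1-p_*)+2\sum_l\epsilon_l\le a_0-1$. This proves (5.2).

**How high the potential can be reset.** Let $J$ be the least index with $y_J\ge\min\{B/k,b^k\}$. We claim that
$$\mathbb E\sum_{i=1}^I(\psi(N_i)-a_J)^+\le 2^{-J-1}\,\frac nk. \tag{5.3}$$
If $y_J\ge b^k$, every term is zero. Otherwise $B/k\le y_J$. Each $x_{t_i}$ is a visited state, so Lemmas 4.1(b) and 5.1(b) bound the left side by
$$\frac{3Bn}{k}\sum_{l\ge J}\frac{2C}{k}e^{-cy_l}\le\frac{6n}{k}\sum_{l\ge J}\epsilon_l\le2^{-J-1}\,\frac nk .$$

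**Summation.** Let $P_i$ be the indicator that block $i$ is not free. In all cases,
$$\psi(N_{i+1})\le\psi(N_i')+a_JP_i+(\psi(N_{i+1})-a_J)^+ .$$
Since $N_i=0$ implies $P_i=1$, inequality (5.2) gives
$$\mathbb E\psi(N_i')\le\mathbb E\psi(N_i)-1+\mathbb EP_i.$$
Summing over $i<I$ and using (5.3), we obtain
$$I\le\psi(b^k)+(a_J+1)\,\mathbb E\sum_{i<I}P_i+2^{-J-1}\,\frac nk .$$
The excess is at least $\alpha\sum_iP_i$. Dividing by $n$ and letting $n\to\infty$ gives
$$\frac{\alpha}{k\,\Delta(k,B)}\le\frac{a_J+1}{1-2^{-J-1}}\le J+C.$$

For large $y_0$, the numbers $z_l=\sqrt{y_l}/4$ satisfy $z_{l+1}\ge e^{z_l}$. Hence
$$J\le\log^*\min\{B/k,b^k\}+C\le\log^*\min\{k,B/k\}+C,$$
which is the required bound.

**Small amounts.** Here we use a counting argument of Pemantle (2009). If $Z_\ell(x_t)=0$ and $t\le n-\ell$, then one of the next $\ell$ edges on the final stack is paid. So at least $n-\ell-\ell\cdot\text{excess}/\alpha$ visited states have $Z_\ell>0$. By Lemma 4.1(b), for every depth $k$,
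$$\Delta(k,B)\ge\frac{\alpha}{\ell}\bigl(1-(B+1)q_\ell\bigr). \tag{5.4}$$

Taking $\ell=\lceil4B/v\rceil$ and using (5.1) gives the lower bound in Theorem 5.2.

For Theorem 5.1(b), take $\ell=\lceil2C(B+1)\rceil$, with $C$ from Lemma 5.1(a). If $\ell\le k$, then (5.4) gives $\Delta\ge\alpha/(2\ell)$. If $\ell>k$, then $B\ge ck$, and $\Delta(k,B)\ge\Delta(k,k)\ge c\alpha/k\ge c\alpha/B$ by the bound for part (a). ∎

### 5.2 An Agent for Limited Depth

We now prove the upper bounds in Theorem 5.1. Fix a large integer constant $w_0$, and let $w_{j+1}=\lceil\exp(w_j^3)\rceil$. Let $J\ge0$ satisfy $w_{J+1}\le\sqrt k$. For $0\le j\le J$, put $d_j=\lfloor k/2^{j+2}\rfloor$. Note that $4^jw_0\le w_j\le\ln k$ for these $j$.

**Definition 6.** A state $x$ is *$j$-rich* if $Z_{d_j}(x)\ge w_jk$. Its *seeds* are then its first $w_jk$ free descendants at level $|x|+d_j$, in left-to-right order. An *exit* of $x$ is the lower end of an edge of increment $\alpha$ whose upper end is a free descendant of a seed, fewer than $\sqrt k$ levels below that seed.

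The agent maintains a *base* $x$, which it never pops. It never goes below level $|x|+k$, and it ignores the edges leaving that level. It therefore has depth $k$. A subtree is *unread* if the agent has not used any of its increments.

The procedure $\mathrm{Probe}(e,j)$ searches the free descendants of $e$ depth-first, down to level $|x|+k$. For each state $u$ that it meets at level $|x|+k-d_j$, it counts $Z_{d_j}(u)$. It stops with success at the first such $u$ that is $j$-rich. If there is none, it returns to $e$.

```
Segment(x, j)                  [the base x is j-rich]
1  if j ≥ 1, then for each seed e of x:
       if Probe(e, j−1) succeeds at u, go to Segment(u, j−1)
2  for each exit e of x:
       if Probe(e, J) succeeds at u, go to Segment(u, J)
3  descend to level |x|+k and let x be the state reached
   for each descendant e of x at level |x|+⌊k/2⌋:
       if Probe(e, J) succeeds at u, go to Segment(u, J)
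   repeat line 3
```
*Figure 5.1: The agent for Theorem 5.1. It starts at line 3 with $x=s_0$.*

Seeds, exits and descendants are enumerated depth-first. This takes constant time per move, using a child index in each stack entry and a few counters. We analyze the agent on the infinite tree and stop it when it first reaches level $n$.

The seeds of a new base lie on the deepest level allowed for the previous base, so their subtrees are unread. Line 1 follows only free edges, so the subtrees of the exits are still unread in line 2. Thus every probe starts at the root of an unread subtree, at most $k/2$ levels below the base.

**Lemma 5.2.** *For large $k$, such a probe makes at most $Ck$ pushes in expectation. It succeeds with probability at least $\rho_j:=1/(k\sqrt{w_{j+1}})$.*

*Proof.* The bound on pushes follows from Lemma 5.1(a).

The target level $|x|+k-d_j$ lies between $k/4$ and $k$ levels below $e$. By Lemma 5.1(c), with probability at least $c/k$ it contains at least $k/4$ free descendants of $e$.

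Apply Lemma 5.1(c) again, with $y=w_jk/d_j\le2^{j+3}w_j$. Each of those descendants is $j$-rich, independently, with probability at least $k^{-1}\exp(-C4^jw_j^2)$. The probe therefore succeeds with probability at least $(c/k)\exp(-C4^jw_j^2)$. Since $w_j\ge4^jw_0$, this exceeds $\rho_j$ when $w_0$ is large. ∎

**Line 1.** The probes are independent, so all of them fail with probability at most
$$(1-\rho_{j-1})^{w_jk}\le e^{-\sqrt{w_j}}. \tag{5.5}$$

**Line 2.** We bound the probability that all exits would fail, without conditioning on the outcome of line 1.

Take $k$ of the seeds. For $i<\sqrt k$, let $Y_i$ be their total number of free descendants $i$ levels further down. This is a sum of $k$ independent nonnegative variables, each with mean at least $3/4$ and second moment at most $C\sqrt k$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives the Chernoff bound
$$\mathbb P(Y_i<k/2)\le e^{-c\sqrt k}.$$
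So, except with probability $e^{-c\sqrt k}$, these levels contain at least $k^{3/2}/2$ free descendants.

Reveal these states in breadth-first order. Their increment vectors are independent, and each contains $\alpha$ with probability at least $p_0$. Except with a further probability $e^{-ck}$, there are therefore at least $ck^{3/2}$ exits.

The subtrees of the exits are independent of everything revealed so far, and $\rho_J\ge k^{-5/4}$. Hence a segment reaches line 3 with probability at most
$$e^{-ck^{1/4}}. \tag{5.6}$$

**Line 3.** Each pass has $b^{\lfloor k/2\rfloor}$ candidates and succeeds with probability at least $1/2$. Given that line 3 is reached, the segment has expected length at most $Ck$ and expected excess at most $C\alpha k$.

**Excess.** A *round* starts at a call $\mathrm{Segment}(\cdot,J)$ and ends with the first success in line 2 or 3. Its *length* is the number of levels by which the base advances. These lengths are independent and identically distributed.

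A success in line 1 at index $j$ advances the base by $k-d_{j-1}$ levels along free edges. A failure there forgoes $j$ of the $J$ possible successes. By (5.5), the expected number of successes is at least
$$J-\sum_{j\ge1}je^{-\sqrt{w_j}}\ge J-\tfrac14 .$$
The last segment of the round advances at least $3k/4$ levels, and $\sum_jd_j\le k/2$. The expected length of a round is therefore at least $k\max\{J,3/4\}$.

A round that ends in line 2 has excess exactly $\alpha$. By (5.6), the expected excess of a round, given the past, is at most
$$\alpha+(J+1)e^{-ck^{1/4}}C\alpha k\le\alpha(1+1/k).$$
The start and the final stop contribute $O(1)$ as $n\to\infty$. By Wald's identity and the elementary renewal theorem, the expected excess per level is in the limit at most
$$\frac{\alpha}{k\max\{J-1,\,1/2\}}. \tag{5.7}$$

**Amount.** First leave aside the walks from the base to its seeds. In one segment, the expected numbers of pushes are as follows.

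- Line 1 uses at most $Cw_jk^2$.
- Enumerating the exits uses at most $Cw_jk^{3/2}$.
- Lines 2 and 3 make at most $1/\rho_J$ probes in expectation. Each uses at most $Ck$ pushes, including the walks in line 3.

The sum is at most $Ck^2w_{J+1}$. The walks to the seeds retrace, at most twice, part of the probe that found the base. They at most triple the total.

Every segment advances at least $3k/4$ levels. For large $n$, the agent therefore has amount at most $C_0kw_{J+1}$, for a constant $C_0$.

**Choice of $J$.** If $B\ge C_0w_1k$, take the largest $J$ with
$$w_{J+1}\le\min\{\sqrt k,\ B/(C_0k)\}.$$
The numbers $z_j=6w_j^3$ satisfy $z_{j+1}\le e^{z_j}$, so $\log^*w_j\le j+C$. Hence $J\ge\log^*\min\{k,B/k\}-C$, and (5.7) gives the upper bounds in part (a).

If $B<C_0w_1k$, run the agent with $J=0$ and depth $k'=\lfloor B/(C_0w_1)\rfloor$. The tree is also $k'$-critical, and (5.7) gives $\Delta\le C\alpha/B$. This proves part (b). It also proves the rest of part (a), since $\log^*(B/k)$ is bounded in this range. ∎

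### 5.3 An Agent for a Limited Amount

We prove the upper bound in Theorem 5.2. Let $D$ be a large integer, and put $\ell=\lceil D^{3/4}\rceil$ and $R=\lceil\ell^{3/2}\rceil$. Call a state $s$ *tall* if $Z_D(s)>0$.

A *sweep* from $e$ searches the free descendants of $e$ depth-first. It halts when they are exhausted, or when the next pop would take it more than $D$ levels above the deepest level it has reached. It *succeeds* if it reaches level $|e|+D$.

If $e$ is not tall, the sweep fails and returns to $e$. If $e$ is tall, define a chain $u_1=e,u_2,\dots,u_G$. Here $u_{i+1}$ is the first tall free child of $u_i$, and $u_G$ has none. The sweep halts at $u_G$, having reached level $|u_G|+D$. The states of the chain are the only tall states that it visits.

A tall state has a tall free child with probability $q_{D+1}/q_D$. Given that it does, the subtree of the first such child is again distributed as a subtree conditioned to be tall. So $G$ is geometric, and (5.1) gives
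$$\mu:=\mathbb E[G\mid e\text{ tall}]=\frac{q_D}{q_D-q_{D+1}}\sim D.$$
An unconditioned sweep visits $q_D\mu$ tall states in expectation. By the argument of Lemma 4.1(b), it therefore visits $\mu$ states in expectation.

After a successful sweep, the agent proceeds as follows.

1. It descends to the state $z$ that lies $\ell$ levels above a deepest state of the sweep. It never pops $z$.
2. It goes through the first $R$ free descendants of $z$ in depth-first order. It sweeps from the lower end of each edge of increment $\alpha$ leaving them, until a sweep succeeds.
3. If none succeeds, it descends $D+\ell+1$ levels from $z$ to an unread subtree, whose root becomes $z$. It sweeps from the descendants $\ell$ levels below $z$ until one succeeds, and repeats this step if none does.

The agent starts with step 3 at $s_0$. A path to a deepest state can be kept as a linked list that is passed upward at each pop, so planning takes constant time per move. A failed sweep reaches at most level $|z|+\ell+D$. The agent therefore has depth $D+\ell$.

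Call $s$ *thin* if $Z_\ell(s)>0$ but fewer than $p_0R/2$ of its first $R$ free descendants have an edge of increment $\alpha$. If $s$ has fewer than $R$ free descendants, all of them are counted. By Lemma A.1, a state is thin with probability at most $e^{-c\sqrt\ell}$.

The state $z$ in step 1 was visited by the sweep. By Lemma 4.1(b), it is thin with probability at most $(\mu/q_D)e^{-c\sqrt\ell}$. If it is not thin, step 2 fails with probability at most $(1-q_D)^{p_0R/2}$. Since $R\ge D^{9/8}$, step 3 is needed with probability at most $e^{-cD^{1/8}}$.

Now divide the run into rounds, each lasting from the start of one successful sweep to the start of the next. The rounds are independent and identically distributed, and they have the following expectations.

- **Length.** A round advances at least $G+D-\ell$ levels, so its expected length is at least $(2-o(1))D$.
- **Excess.** A round has excess $\alpha$ unless it needs step 3, so its expected excess is $(1+o(1))\alpha$.
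- **Pushes.** The sweeps use $\mu/q_D\sim vD^2/2$ pushes in expectation. All other pushes number $O(D+R)=o(D^2)$ in expectation.

By the renewal theorem, the expected excess per level is at most $(1+o(1))\alpha/(2D)$. The amount is at most $(1+o(1))vD/4$.

Fix a small $\delta>0$ and take $D=\lfloor(1-\delta)4B/v\rfloor$. For large $B$, the amount is at most $B$ and the depth is at most $4B/v\le k$. Letting $\delta\to0$ completes the proof. ∎

### 5.4 Existing Algorithms

**Theorem 5.3.** *The following lower bounds hold for the expected excess per level, as $n\to\infty$ and then $k\to\infty$.*

*(a) On a critical tree, minimin with lookahead $k$ has excess per level at least $(1-o(1))\,\alpha/(6k)$, if ties between children are broken in a fixed order or uniformly at random.*

*(b) On the fair-coin tree, an agent that never pops a state at a level divisible by $k$ has excess per level at least $(1-o(1))(\log_2\ln k)/k$.*

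*Both bounds exceed $\Delta(k,\infty)$ by an unbounded factor.*

*Proof.* (a) Random tie-breaking amounts to fixing an independent random order at each state, so assume a fixed order. Condition on $\mathcal G_{t+k}$. Let $u^*$ be the leftmost free descendant of $x_t$ at level $t+k$ with $Z_k(u^*)>0$, if there is one.

Suppose that the solution is free from level $t$ to level $t+3k$. Then $u^*$ exists, and $x_{t+k}$ is either $u^*$ or lies to its right. In the second case, consider the state where their paths separate. The child leading to $u^*$ begins a free path of length $k$, so minimin would not have chosen a later child.

Hence $x_{t+k}=u^*$, and $Z_{2k}(u^*)>0$. The subtree of $u^*$ is conditioned only on $Z_k(u^*)>0$. This event therefore has probability at most $q_{2k}/q_k$, which tends to $1/2$. So each stretch of $3k$ levels contains a paid edge with probability at least $1/2-o(1)$.

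(b) The first state visited at level $ik$ is final, and its subtree is independent of the past. The next $k$ levels therefore cost at least a copy of $M_k$, the least sum of increments on a path of length $k$. For the fair-coin tree, Bramson (1978) proved that $M_k/\log_2\ln k\to1$ in probability. ∎

## 6. Related Work on Solution Cost Analysis

Bulitko and Lee (2006) bounded the solution cost of a quota-based backtracking algorithm that removes cycles from its stack. Bulitko and Bulitko (2009) stated an exponential bound for a much wider class, and linear bounds for acyclic and piecewise backtracking. Those results concern the worst case on general graphs. We take from the latter paper the stack measure of solution cost and the idea of limiting the depth. Our results concern expected cost on trees, and they optimize over all agents.

The random model is due to Karp and Pearl (1983). McDiarmid and Provan (1991) compared backtracking and non-backtracking algorithms in it. Zhang and Korf (1995) studied the change in complexity at one free edge per state. Mutchler (1986) and Pemberton and Korf (1994) examined decision rules under small search budgets. For trees with fewer than one free edge per state, see Aldous (1992) and Gantert, Hu, and Shi (2011).

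The closest result is that of Pemantle (2009). He showed that, with no depth limit, excess $\varepsilon n$ on the fair-coin tree takes $\Theta(n/\varepsilon)$ edge inspections. Lemma 4.1(b) and inequality (5.4) are his counting argument. Our sweeps refine his iterated depth-first search, which he credits to Aldous.

For that tree, Theorem 5.2 corresponds to $(1+o(1))\,n/(8\varepsilon)$ inspections, two per visited state. Pemantle's Theorem 3.3 is printed with the constant $1/2$ in place of $1/8$. Our agent shows that this constant must be lowered, which does not affect the order of his bound.

We know of no published lower bound for all agents of a given depth on these trees, beyond what follows from counting inspections. In particular, we have not found the iterated-logarithm law in the literature.

## 7. Future Work

When $B/k$ is a constant larger than $v/4$, our theorems determine $\Delta$ only up to a constant factor. It would be interesting to find the limit of $k\Delta(k,\beta k)$ as a function of $\beta$.

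The proofs also rely on distinct branches never meeting. On a grid, an abandoned route can be rejoined later, and Lemma 4.1(b) no longer applies. We make no claim about such spaces.

## 8. Conclusions

On critical random trees with bounded increments and a least positive increment, we determined how expected solution cost depends on the depth and the amount of backtracking. For large $B$ up to $vk/4$, the optimal excess per level is asymptotic to $\alpha v/(8B)$. For large $k$ and $B\ge k$, it is $\alpha/(k(\log^*\min\{k,B/k\}+O(1)))$.

For the designer of an agent on such trees, the amount of backtracking should be kept at about the order of the permitted depth. Any larger amount, even an unlimited one, improves the excess by a factor of only $O(\log^*k)$.

## Appendix A. Estimates for Branching Processes

**Proof of Lemma 5.1.** Let $m=\mathbb E\xi$. For $j\le k$, we have $c\le m^j\le C$.

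(a) We have $\mathbb EZ_j=m^j$ and
$$\operatorname{Var}Z_j=vm^{j-1}(1+m+\dots+m^{j-1})\le Cj.$$
Since $m\le1-p_0+b\,\mathbb P(\xi\ge2)$, we have $\mathbb P(\xi\ge2)\ge c$ for large $k$. Also,
$$1-(1-q)^\xi\le\xi q-q^2\mathbf 1\{\xi\ge2\}\qquad(0\le q\le1).$$
Hence $q_{i+1}\le mq_i-cq_i^2$, which implies
$$\frac{m^{i+1}}{q_{i+1}}\ge\frac{m^i}{q_i}+cm^{i-1}.$$
Summing over $i<j$ gives $q_j\le C/j$.

(b) For some constant $C_1\ge1$ and all $0\le u\le1$,
$$\mathbb E(1+u)^\xi\le1+mu+C_1u^2.$$
Put $u_0=e^{-\kappa-1}/(C_1k)$ and $u_i=\mathbb E(1+u_0)^{Z_i}-1$. Then $1+u_{i+1}=\mathbb E(1+u_i)^\xi$. By induction on $i\le k$,
$$u_i\le u_0e^{(\kappa+1)i/k}\le\frac1{C_1k}.$$
Since $(1+u_0)^k\ge1+c$, Markov's inequality gives, for $y\ge1$,
$$\mathbb P(Z_k>yk)\le\frac{u_k}{(1+u_0)^{yk}-1}\le\frac Ck\,e^{-cy}.$$

(c) By part (a), $\mathbb E[Z_j\mid Z_j>0]\ge cj$. The Paley–Zygmund inequality for this conditional law gives a constant $c_1>0$ with
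$$\mathbb P(Z_j\ge c_1j)\ge c_1/j\qquad(1\le j\le k).$$

Write $j=j_1+j_2$, with both terms at least $j/3$. With probability at least $c/j$, generation $j_1$ has at least $c_1j/3$ members. Split them into $r=\lceil3y/c_1\rceil$ groups, each of size at least $cj/r$. This is possible because $y\le cj$.

Each group, independently and with probability at least $c/r$, contains a member with at least $c_1j/3$ descendants $j_2$ generations later. If every group does, then $Z_j\ge yj$. Hence
$$\mathbb P(Z_j\ge yj)\ge\frac cj\left(\frac cr\right)^r\ge j^{-1}e^{-Cy^2}.\qquad∎$$

**Lemma A.1.** *On a critical tree, for large $\ell$, a state is thin with probability at most $e^{-c\sqrt\ell}$.*

*Proof.* The increment vectors revealed in depth-first order are independent. So the probability that a state has at least $R$ free descendants and is thin is at most $e^{-cR}$.

It remains to consider the event that $Z_\ell>0$ and $\sum_iZ_i<R$. On this event, at least $\ell/2$ of the generations before $\ell$ are *small*, meaning that they have between $1$ and $3\sqrt\ell$ members.

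Let $H=\lceil\sqrt\ell\rceil$. Let $\tau_1$ be the first small generation, and let $\tau_{i+1}$ be the first small generation at or after $\tau_i+H$. These are stopping times, and on the event at least $\ell/(2H)$ of them are finite.

From a small generation, the process dies out within $H$ steps with probability at least $(1-q_H)^{3\sqrt\ell}\ge c$. The event therefore has probability at most $(1-c)^{\ell/(2H)-1}$. ∎
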